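# A TOTAL VARIATION PENALTY CREATES CHATTERING AT CONTINUOUS INEQUALITY CONSTRAINTS OF SECOND ORDER

Claude

*Autonomous unpublished manuscript*

**Abstract.** A standard way to obtain controls that switch rarely is to add a multiple $\gamma$ of their total variation to the cost. We show that this can have the opposite effect in nonlinear control-affine problems with control bounds and state constraints. Suppose that the unpenalized problem has a unique optimal control of bounded variation, a unique normal multiplier, and a nondegenerate boundary arc of second order. Then, for every sufficiently small $\gamma>0$, every optimal control of the penalized problem has infinitely many jumps. The jumps accumulate geometrically, and their limiting ratio $1+\sqrt3-\sqrt{3+2\sqrt3}\approx0.1896$ is the same for all such problems. We also give a remedy for problems without terminal constraints. If the jumps are penalized by a power $\alpha\in(0,1)$ of their size, then every optimal control satisfying a constraint qualification is a step function.

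## 1. Introduction

Controls that change frequently are hard to implement. A common response is to include the total variation of the control in the cost, with a small weight $\gamma>0$ [8, 13]. In applications, this penalty is combined with *continuous inequality constraints*, which must hold at all times. A typical example is a position constraint on a mechanical system driven by forces. Such a constraint is of *second order*: it must be differentiated twice before the control appears.

Loxton, Lin, Rehbock, and Teo [7] studied problems having both features. They proved that the costs produced by control parameterization converge to the minimum over all controls of bounded variation. An earlier theorem [9] had covered only piecewise continuous controls. Their work raises a question about the control being approximated. Is the larger class really needed? In particular, if the unpenalized optimal control has finitely many jumps, is the same true of the penalized one?

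The literature gives reason to expect so. The classical junction theory [10] allows a boundary arc of second order to be entered by a single jump. In [2], total variation is proposed as a regularization of *chattering*, the accumulation of infinitely many switches in finite time [15]. What is proved there is finite variation, and it is noted that the penalty need not prevent infinitely many contacts with a state constraint. The error estimates in [5], for a problem without state constraints, use a structural hypothesis that implies finitely many jumps.

In this paper, we show that the answer is negative at every nondegenerate boundary arc of second order. We consider smooth problems whose dynamics and running cost are affine in the control, with control bounds, pure state constraints, and terminal constraints. We assume that the unpenalized problem has a unique optimal control of bounded variation and a unique normal multiplier. For all small $\gamma$, each local minimum of the suitably oriented boundary control, including a minimum at an end of the arc, then produces an infinite cascade of jumps (Theorem 5.3). The cascade lasts for a time at least of order $\gamma^{1/3}$, and its limiting ratio does not depend on the problem. Hence no optimal control is piecewise continuous. An interior maximum produces only one constant piece (Theorem 5.5).

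The closest known phenomenon is that of Robbins [12], who found infinitely many contacts with a constraint of *third* order; see also [4]. Wang et al. [14] solved a model with bounded third derivative and obtained the ratio $0.166\ldots$. Our constraint becomes one of third order if the control is regarded as a state. However, the new control is then a measure, and these results do not apply. We must also show that the boundary arc survives the penalization, and that a junction without chattering cannot occur.

## 2. Problem Formulation

Consider the system

$$\dot x=F(x,u):=f(x)+\sum_{i=1}^r u_i\,g_i(x),\qquad t\in[0,T],\tag{1}$$

with a given initial state in $\mathbb R^n$, and the constraints

$$h_j(x(t))\ge0,\quad t\in[0,T],\quad j=1,\dots,q,\qquad\qquad \psi(x(T))=0.\tag{2}$$

The finitely many terminal constraints $\psi$ may be absent. All data are $C^\infty$, and $f$ and the $g_i$ grow at most linearly.

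Let $\mathcal U$ be the set of functions of bounded variation from $[0,T]$ into $\prod_i[a_i,b_i]$, where $a_i<b_i$. We take these functions to be right-continuous on $[0,T)$ and left-continuous at $T$. By [7, Theorem 5.1], nothing is lost by doing so. As in [7], $\bigvee u$ is the sum of the total variations of the components. We write $du_i$ for the derivative of $u_i$ as a measure, and $\Delta u_i(t):=u_i(t)-u_i(t^-)$.

**Problem $\mathrm P_\gamma$.** *Among the controls $u\in\mathcal U$ satisfying (2), minimize*

$$\Phi(x(T))+\gamma\bigvee u.\tag{3}$$

Time-dependent data and running costs affine in $u$ are covered by adding states.

A *multiplier* for a feasible control $u$ is a nonzero tuple $(\lambda_0,\eta,\mu_1,\dots,\mu_q)$ with the following properties. First, $\lambda_0\geq 0$, and $\mu_j$ is a nonnegative measure supported where $h_j(x(t))=0$. Second, define the costate by

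$$\lambda(t)=\lambda_0\Phi'(x(T))+\eta\,\psi'(x(T))+\int_t^T\lambda F_x\,ds-\sum_j\int_{(t,T]}h_j'(x)\,d\mu_j,\tag{4}$$

and put $\sigma_i:=\lambda g_i(x)$. Then we require that

$$u\ \text{ minimizes }\ \int_0^T\sum_i\sigma_iv_i\,dt+\lambda_0\gamma\bigvee v\ \text{ over }\ v\in\mathcal U.\tag{5}$$

Every optimal control has a multiplier, by the Fritz John rule [6, Chapter 5]. That rule concerns a $C^1$ problem on a convex subset of a Banach space, where the subset has interior points, the equations are finite in number, and the inequality is defined by a cone with interior points. It gives nontrivial multipliers, with the usual signs and complementarity, for which the derivative of the Lagrangian is nonnegative in all directions pointing into the subset. We apply it to $\{(v,s):v\in\mathcal U,\ \bigvee v\le s\}$ with the cost $\Phi+\gamma s$.

For a vector field $V$, write $Vh:=h'V$ and $[F,V]:=V_xF-F_xV$. Equation (4) gives

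$$d\big(\lambda V(x)\big)=\lambda[F,V]\,dt+\sum_j(Vh_j)\,d\mu_j.\tag{6}$$

**Assumption 1.** Problem $\mathrm P_0$ has exactly one optimal control $u^0\in\mathcal U$. Its multiplier is unique up to a positive factor and can be scaled so that $\lambda_0=1$.

Quantities belonging to $u^0$ carry the superscript $0$.

## 3. Boundary Arcs

Write $h:=h_1$, $g:=g_1$, and $\mu:=\mu_1$.

**Assumption 2.** There is an interval $[t_-,t_+]\subset(0,T)$ of positive length such that:

(a) $h(x^0(t))$ vanishes on $[t_-,t_+]$ and nowhere else in a neighbourhood of it. The other state constraints are inactive on $[t_-,t_+]$.

(b) Near $x^0([t_-,t_+])$, we have $g_ih=0$ for all $i$, and $\beta:=g(fh)>0$.

(c) On $(t_-,t_+)$, the input $u_1^0$ stays in a compact subset of $(a_1,b_1)$. For $i\ge2$, $\sigma_i^0$ has no zero in $[t_-,t_+]$.

(d) On $(t_-,t_+)$, $\mu^0$ dominates a positive multiple of Lebesgue measure.

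Condition (b) says that the constraint has order two. The sign of $\beta$ only fixes the orientation of $u_1$. Condition (d) is strict complementarity.

By (b) and (6), the functions $\sigma_i^0$ are continuous near the arc. Hence each $u_i^0$ with $i\ge2$ equals a constant $\bar u_i\in\{a_i,b_i\}$ there. For $v\in\mathbb R$, define

$$\bar f:=f+\sum_{i\ge2}\bar u_ig_i,\qquad G^v:=\bar f+vg,\qquad \kappa:=-\frac{\bar f\bar fh}{\beta},\qquad c:=(\bar f+\kappa g)\kappa,$$

$$P(x,v):=-(G^v)^3h,\qquad D(x,\lambda,v):=\lambda\,[G^v,[\bar f,g]].$$

Consider a trajectory near the arc with $u_i=\bar u_i$ for $i\ge2$, and put $y(t):=h(x(t))$. Since $[\bar f,g]h=-\beta$, equations (1) and (6) give

$$\ddot y=\beta(u_1-\kappa),\qquad d\ddot y=\beta\,du_1-P\,dt,\qquad d\dot\sigma_1=D\,dt-\beta\,d\mu.\tag{7}$$

Here $P$ and $D$ are evaluated at $v=u_1(t)$. Applying $G^v$ to $\beta(v-\kappa)$ shows that

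$$P=\beta c+R\,\ddot y\tag{8}$$

for a smooth function $R(x,v)$.

On the arc itself, $u_1^0$ equals the smooth *boundary control* $\omega(t):=\kappa(x^0(t))$. We have $\dot\omega=c(x^0)$ and $P^0=\beta\dot\omega$. Moreover $\sigma_1^0=0$, so $\beta\,d\mu^0=D^0dt$ on $(t_-,t_+)$. Thus $\mu^0$ has no atoms there, and $D^0$ has a positive lower bound.

**Assumption 3.** The derivative $\dot\omega$ is nonzero at $t_-$ and $t_+$, and its zeros in $(t_-,t_+)$ are simple.

We call an arc satisfying Assumptions 2 and 3 *nondegenerate*.

**Example.** Minimize $\int_0^3x\,dt-\frac18\dot x(3)$ subject to

$$\ddot x=u\in[-1,1],\qquad x(0)=1,\quad\dot x(0)=0,\qquad x(t)\ge\tfrac16(t-2)^3.$$

Let $u^0$ equal $-1$, $1$, $t-2$, and $1$ on the successive intervals with endpoints $0,1,2,\frac52,3$. This control is feasible, and the constraint is active exactly on $[2,\frac52]$.

Any multiplier satisfies $d\dot\sigma=\lambda_0dt-d\mu$, $\sigma(3)=-\lambda_0/8$, $\dot\sigma(3)=0$, $\sigma(1)=0$, and $\sigma=0$ on $[2,\frac52]$. These conditions force

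$$\mu=\lambda_0\big(\tfrac12\delta_2+dt|_{[2,5/2]}+\tfrac12\delta_{5/2}\big).$$

For $\lambda_0=1$, we get $\sigma=\frac12(t-1)(t-2)$ before the arc and $\sigma=\frac12(t-\frac52)(t-\frac72)$ after it, so (5) holds. The problem is linear, and hence $u^0$ is optimal. The sign of $\sigma$ and the support of $\mu$ show that it is the only optimal control. Assumptions 1–3 therefore hold, with $\omega=t-2$.

This control has three jumps. We shall see that every small penalty gives the optimal control infinitely many.

## 4. Preliminary Results

In this section and the next, Assumptions 1–3 hold, $u$ is any optimal control of $\mathrm P_\gamma$ with $\gamma>0$, and

$$\ell:=\gamma^{1/3}.$$

Limits are taken as $\gamma\to0$. Limits and statements "for small $\gamma$" are uniform in the choice of $u$. The letter $C$ denotes positive constants independent of $\gamma$ and $u$. Second derivatives are taken to be right-continuous.

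**Lemma 4.1.** *Problem $\mathrm P_\gamma$ has an optimal control. For small $\gamma$, each optimal control has a multiplier with $\lambda_0=1$. Furthermore:*

(a) *$u\to u^0$ in $L^1$, $x\to x^0$ uniformly, and $|\lambda|\le C$.*

(b) *If $t_\gamma\to t\in(0,T)$, then every limit point of $u_i(t_\gamma)$ lies between $u_i^0(t^-)$ and $u_i^0(t)$.*

(c) *If, in addition, $t$ is not an atom of any $\mu_j^0$, then $\lambda(t_\gamma)\to\lambda^0(t)$.*

*In particular, $(x,\lambda,u)$ converges uniformly on compact subsets of $(t_-,t_+)$.*

*Proof.* Existence follows from Helly's selection theorem and the lower semicontinuity of the variation. Comparing $u$ and $u^0$ in both problems gives

$$\bigvee u\le\bigvee u^0,\qquad \Phi(x(T))\le\Phi(x^0(T))+\gamma\bigvee u^0.$$

By Helly's theorem and uniqueness, $u\to u^0$ in $L^1$, and so $x\to x^0$ uniformly. Lower semicontinuity then gives $\bigvee u_i\to\bigvee u_i^0$ for each $i$.

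For (b), pass to a sequence along which $u_i(t_\gamma)\to v$ and $u\to u^0$ almost everywhere. Choose continuity points $t'<t<t''$ of $u^0$ at which convergence holds. Lower semicontinuity on $[0,t']$ and $[t'',T]$ yields

$$|v-u_i^0(t')|+|u_i^0(t'')-v|\le\limsup\bigvee_{t'}^{t''}u_i\le\bigvee_{t'}^{t''}u_i^0.$$

Letting $t',t''\to t$ proves (b).

Now normalize the multipliers by $\lambda_0+|\eta|+\sum_j\mu_j([0,T])=1$, and take a weak-$*$ convergent sequence. The normalization is preserved in the limit, because the measures are nonnegative. The transition matrices of the linearization of (1) converge uniformly. By variation of constants in (4), the costates are therefore bounded and converge as in (c). Complementarity and (5) pass to the limit. The limit is thus a multiplier for $u^0$, and Assumption 1 identifies it. Dividing by $\lambda_0$ completes the proof. □

**Lemma 4.2.** *There is a fixed open interval $N\supset[t_-,t_+]$ on which, for small $\gamma$, we have $u_i=\bar u_i$ for all $i\ge2$, and equations (7) and (8) hold.*

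*Proof.* If $N$ is small enough, then $\mu_j=0$ on $N$ for $j\geq 2$, and $x(N)$ lies in the neighbourhood in Assumption 2(b). By (6), the $\sigma_i$ are uniformly Lipschitz on $N$. Hence they converge uniformly to $\sigma_i^0$.

Let $i\ge2$, and suppose for instance that $\sigma_i\ge1/C$ on $N$, so that $\bar u_i=a_i$. Replacing $u_i$ by $a_i$ on $N$ increases the variation by at most $2\inf_N(u_i-a_i)$. Thus (5) gives

$$\frac1C\int_N(u_i-a_i)\,dt\le\frac{2\gamma}{|N|}\int_N(u_i-a_i)\,dt.$$

For small $\gamma$, this forces $u_i=a_i$ on $N$. □

The next lemma is a local form of the optimality conditions in [3, 5].

**Lemma 4.3.** *The function $\sigma_1$ vanishes at every jump of $u_1$ in $N$. Moreover, let $I=[t_a,t_b]\subset N$ be an interval on which $u_1$ stays in a compact subset of $(a_1,b_1)$. Let $\nu^+$ and $\nu^-$ be the positive and negative parts of $du_1$ on the closed interval $I$, and suppose that $\nu^+\ne0$. Define $z$ on $I$ by $\dot z=-\sigma_1$ and $\min_Iz=0$. Then*

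$$0\le z\le2\gamma,\qquad z=0\ \text{ on }\operatorname{supp}\nu^+,\qquad z=2\gamma\ \text{ on }\operatorname{supp}\nu^-.\tag{9}$$

*Proof.* At a jump time $t$, extend either one-sided value of $u_1$ across $t$ for a time $\varepsilon$. The variation does not increase, and the integral in (5) changes by $\pm\varepsilon\sigma_1(t)\Delta u_1(t)+o(\varepsilon)$. Hence $\sigma_1(t)=0$.

Let $\chi$ be a signed measure on $I$ with total mass zero. For small $\varepsilon>0$, we may add $\varepsilon\chi([t_a,t])$ to $u_1(t)$ on $I$. By (5) and Fubini's theorem,

$$\varepsilon\int z\,d\chi+\gamma\big(\|du_1+\varepsilon\chi\|-\|du_1\|\big)\ge0.$$

Let $z(s)=0$, and let $\pi^\pm$ be $\nu^\pm$ scaled to unit mass. The choice $\chi=\delta_s-\delta_t$ gives $z(t)\le2\gamma$. The choice $\chi=\delta_s-\pi^+$ gives $\int z\,d\pi^+\le0$. If $\nu^-\ne0$, then $\chi=\pi^--\pi^+$ gives $\int z\,d\pi^-\ge2\gamma$. □

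On such an interval $I$, the nonnegative $C^1$ functions $y$ and $z$ satisfy

$$d\ddot y=\beta(\nu^+-\nu^-)-P\,dt,\qquad d\ddot z=\beta\mu-D\,dt.\tag{10}$$

Define $W:=y\ddot z-\dot y\dot z+\ddot yz$. Since $y\mu=0$, equations (9) and (10) give

$$dW=y\,d\ddot z+z\,d\ddot y=-(Dy+Pz)\,dt-2\gamma\beta\nu^-.\tag{11}$$

At a zero of $y$, we have $\dot y=0$ and $\ddot y\ge0$. Hence

$$W=\ddot yz\ge0\quad\text{at every zero of }y.\tag{12}$$

We also need a one-sided inequality of Landau type.

**Lemma 4.4.** *Let $\phi$ be a $C^{1,1}$ function on $[t-d,t+d]$ whose third distributional derivative is either at least $-K$ or at most $K$, where $K\geq0$. Then, with an absolute constant $C$,*

$$|\phi(t)|+d|\dot\phi(t)|+d^2|\ddot\phi(t)|\le C\Big(\frac1d\int_{t-d}^{t+d}|\phi|+Kd^3\Big).$$

*Proof.* After scaling and adding a cubic, we may assume that $t=0$, $d=1$, and $\ddot\phi$ is monotone. Fix smooth probability densities $\chi_\pm$ supported in $\pm(\frac12,1)$. On $[-\frac12,\frac12]$, the function $\ddot\phi$ lies between the two numbers $\int\ddot\phi\chi_\pm=\int\phi\ddot\chi_\pm$. Thus $|\ddot\phi|\le C\int|\phi|$ there. The tangent line to $\phi$ at $0$ therefore has $L^1$ norm at most $C\int|\phi|$ on this interval, which bounds $\phi(0)$ and $\dot\phi(0)$. □

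We now show that the boundary arc survives the penalization. The proof is in the spirit of the energy methods for free boundaries in [1].

**Lemma 4.5.** *Let $J'\subset(t_-,t_+)$ be a fixed compact interval on which $\dot\omega>0$, and let $J$ be a fixed compact interval in its interior. Let $I\supset J'$ be as in Lemma 4.3, possibly depending on $\gamma$. Then $y=z=0$ on $J$ for small $\gamma$.*

*Proof.* By Lemma 4.1, $1/C\le P,D\le C$ on $J'$. Thus $W$ is nonincreasing there.

On a subinterval of length $3d$ without zeros of $y$, we have $\dddot z\le-1/C$. The third difference of $z$ with step $d$ is then at most $-d^3/C$. By (9) it is at least $-8\gamma$, so $d\le C\ell$. Hence $y$ has zeros $t'<t''$ in $J'$ whose distances from the respective ends of $J'$ lie between $\ell$ and $C\ell$. By (12),

$$0\le W\le C\gamma\le1\quad\text{on }[t',t''].$$

Lemma 4.4 with $d=\ell$ gives $|\dot z|\le C\ell^2$ on $[t',t'']$. If $\varepsilon$ is small, then by (9) no subinterval of length $2\varepsilon\ell$ meets the supports of both $\nu^+$ and $\nu^-$. On such subintervals, Lemma 4.4 applies to $y$ as well as to $z$. The constants $C$ in the next paragraph do not depend on $\varepsilon$.

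Suppose that $W(t)\le w$, where $w>0$. Put $L:=\min\{w^{1/4},\ell\}$, $d:=\varepsilon L$, and $M:=\lceil\varepsilon^{-4}\rceil$, and suppose that $[t,t+2Md]\subset[t',t'']$. By (11), the integral of $y+z$ over this interval is at most $Cw$. On one of its $M$ consecutive subintervals of length $2d$, the integral is therefore at most $C\varepsilon^4w$. On that subinterval,

$$\frac1d\int y+d^3\le\frac{C\varepsilon^4w}{d},\qquad\frac1d\int z+d^3\le CL^3.$$

The second bound uses $z\le2\ell^3$ if $L=\ell$, and $w=L^4$ otherwise. At the midpoint, Lemma 4.4 gives

$$W\le Cd^{-3}\varepsilon^4wL^3=C\varepsilon w.$$

Fix $\varepsilon$ so that $C\varepsilon\le\frac12$. Then $W(t+2Md)\le w/2$.

Start at $t'$ with $w=1$ and iterate. The total time used is

$$2M\varepsilon\sum_{k\ge0}\min\{2^{-k/4},\ell\},$$

which tends to zero with $\gamma$. Hence $W=0$ on a neighbourhood of $J$ for small $\gamma$. By (11), $y=z=0$ there. □

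The conclusions of Lemmas 4.1 and 4.2, and relations (1), (5), and (6), are preserved if time is reversed and $(f,g_i,\lambda)$ is replaced by $-(f,g_i,\lambda)$. This leaves $\beta$, $\kappa$, $\sigma_1$, and $D$ unchanged and reverses the sign of $c$. Every result for $\dot\omega>0$ therefore has a mirror image for $\dot\omega<0$.

## 5. Main Chattering Results

Consider a maximal subinterval of $[t_-,t_+]$ on which $\dot\omega>0$. Let $\bar t$ be its left endpoint, and fix two interior points $t_*<t_b$. By Assumption 3, there are two cases.

*Case I:* $\bar t=t_-$ and $\dot\omega(\bar t)>0$.

*Case II:* $\bar t>t_-$ and $\dot\omega(\bar t)=0<\ddot\omega(\bar t)$.

In both cases $\ddot y^0(\bar t^-)\ge0$, so $u_1^0(\bar t^-)\ge\omega(\bar t)>a_1$. By Lemma 4.1(b), there is a fixed $\delta>0$ such that $u_1$ is bounded away from $a_1$ on $[\bar t-\delta,t_b]\subset N$ for small $\gamma$. We also take $\delta$ so small that, on $[\bar t-\delta,\bar t)$, we have $y^0>0$ in Case I and $\dot\omega<0$ in Case II.

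The upper control bound may be active before $\bar t$. To avoid it, fix $b'\in(\max\omega,b_1)$, and let $t_a$ be the smallest $t\ge\bar t-\delta$ such that $u_1\le b'$ on $[t,t_b]$. Then $\limsup t_a\le\bar t$. Since $\omega$ increases, Lemmas 4.3 and 4.5 apply to $I=[t_a,t_b]$. Define the *junction time*

$$\tau:=\min\{t\in[t_a,t_*]:\ y=z=0\text{ on }[t,t_*]\}.$$

Lemma 4.5 gives $\limsup\tau\le\bar t$. On $[\tau,t_*)$, we have $u_1=\kappa(x)$, and this function is nondecreasing by (9). Thus $y=0$ and $c(x)\ge0$ at $\tau$. By the choice of $\delta$, it follows that $\tau\to\bar t$.

On $(\tau,t_*)$ we have $\beta\mu=D\,dt$, so the costates are uniformly Lipschitz there. Together with Lemma 4.1, this gives

$$(x,\lambda,u_1)(\tau)\to(x^0,\lambda^0,\omega)(\bar t).\tag{13}$$

Let $P_*$ and $D_*$ be the values of $P$ and $D$ at $\tau$. Then $P_*=\beta(x(\tau))\,\dot u_1(\tau^+)\ge0$ and $D_*\ge1/C$. Note also that

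$$t_a>\bar t-\delta\quad\Longrightarrow\quad\nu^-([t_a,\tau])>0.\tag{14}$$

Otherwise $u_1(t_a^-)\le u_1(\tau)<b'$, contrary to the minimality of $t_a$.

**Lemma 5.1.** *There is an $\varepsilon_0>0$ such that, for small $\gamma$, we have $t_a<\tau-\varepsilon_0\ell$, $\nu^-([\tau-\varepsilon_0\ell,\tau])=0$, and $P_*\ge\ell/C$. Moreover, for $0<s\le\varepsilon_0\ell$,*

$$\nu^+([\tau-s,\tau])\le CP_*s,\qquad\mu([\tau-s,\tau])\le CD_*s,\tag{15}$$

$$\Big|\frac{P(\tau-s)}{P_*}-1\Big|+\Big|\frac{D(\tau-s)}{D_*}-1\Big|\le\frac{Cs}{\ell}.\tag{16}$$

*Proof.* For $t\in[t_a,\tau]$, integrating (10) gives

$$y(t)=\frac12\int_{(t,\tau]}(t'-t)^2\,(P\,dt'-\beta\,du_1),\qquad z(t)=\frac12\int_{(t,\tau]}(t'-t)^2\,(D\,dt'-\beta\,d\mu).\tag{17}$$

Hence $z(t)\le C(\tau-t)^3$. Choose $\varepsilon_0$ so that $z<2\gamma$ on $I\cap[\tau-4\varepsilon_0\ell,\tau]$. Then $\nu^-$ vanishes on this set, and (14) shows that $t_a<\tau-4\varepsilon_0\ell$.

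For $s\le2\varepsilon_0\ell$, use $y,z\ge0$ in (17) at $t=\tau-2s$. This gives

$$\nu^+([\tau-s,\tau])\le Cs\sup_{[\tau-2s,\tau]}|P|,\qquad\mu([\tau-s,\tau])\le Cs.\tag{18}$$

Since $P$ is bounded, the values of $(x,\lambda,u_1)$ at $\tau-s$ and $\tau$ differ by at most $Cs$. The same is then true of $P$ and $D$. Using this in (18) and (10), we obtain

$$\nu^+([\tau-s,\tau])+|\ddot y(\tau-s)|\le Cs(P_*+s),\qquad s\le\varepsilon_0\ell.\tag{19}$$

All assertions now follow once we show that $P_*\ge\ell/C$. In Case I, $P_*$ has a positive limit. In Case II, the time derivative of $c(x)$ tends to $\ddot\omega(\bar t)>0$ uniformly on $[\tau-\varepsilon_0\ell,\tau]$. By (8) and (19), $P(\tau-s)\le CP_*-s/C$ for small $\gamma$. Then (17) gives

$$0\le y(\tau-s)\le CP_*s^3-s^4/C.$$

Taking $s=\varepsilon_0\ell$ completes the proof. □

The next lemma excludes a junction without chattering. If $y$ and $z$ were both positive over too wide a range of distances from $\tau$, then $z$ would keep growing backwards in time and would exceed $2\gamma$.

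**Lemma 5.2.** *There is a constant $K>1$ with the following property for all sufficiently small $\varepsilon>0$ and small $\gamma$. The zeros of $yz$ in $[\tau-\varepsilon\ell,\tau)$ form an infinite sequence $\zeta_0<\zeta_1<\cdots$ converging to $\tau$, with $\tau-\zeta_0\ge\varepsilon\ell/K$. Exactly one of $y$ and $z$ vanishes at each $\zeta_n$, and the two functions alternate.*

*Proof.* Take $\varepsilon\le\varepsilon_0$ so small that the right side of (16) is at most $\frac12$ for $s\leq\varepsilon\ell$. By (11) and the minimality of $\tau$,

$$W(t)=\int_t^\tau(Dy+Pz)\,dt'>0,\qquad t\in[\tau-\varepsilon\ell,\tau).$$

By (12), $y$ and $z$ therefore have no common zero in this interval.

Between two zeros of $y$ there is a zero of $z$. Otherwise $\dddot y=-P<0$ between them, so $\dot y$ would be strictly concave and zero at both ends. It would then be positive, which is impossible. In the same way, there is a zero of $y$ between two zeros of $z$. An accumulation point of either zero set would thus be a common zero. Hence the zeros alternate and can accumulate only at $\tau$.

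It remains to find $K$ such that, for every $s\in(0,\varepsilon\ell]$, the interval $[\tau-s,\tau-s/K]$ contains a zero of $yz$. Suppose that it contains none. Then $\nu^+$ and $\mu$ vanish on it. By (15), their masses on $[\tau-s,\tau]$ are at most $CP_*s/K$ and $CD_*s/K$. Since $P\ge P_*/2$ and $D\ge D_*/2$, formula (17) and its first two derivatives show that, for a large fixed $K$,

$$y,\ -\dot y,\ \ddot y,\ z,\ -\dot z,\ \ddot z\quad\text{are all positive at }t'':=\tau-s.\tag{20}$$

Fix a small $\delta_1>0$, independent of $\gamma$ and $s$. Let $t'$ be the smallest time not less than $\max\{t_a,t''-\delta_1\}$ such that $y>0$ and $\dot z<0$ on $(t',t'']$. On this interval $\mu=0$ and $0<z<2\gamma$, so $u_1$ is constant. By (13) and (15), $(x,\lambda,u_1)$ stays within $C\delta_1+o(1)$ of the limit in (13). Thus $\dddot z=-D\le-1/C$ on $(t',t'')$. With (20), this gives

$$\dot z(t')<0,\qquad (t''-t')^3/C\le z(t')\le2\gamma.$$

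Therefore $t''-t'\le C\ell<\delta_1$. By the definition of $t'$, either $y(t')=0$ or $t'=t_a$.

Suppose that $y(t')=0$. Then $\dot y(t')=0$ and $\ddot y(t')\ge0$. In Case I, $\ddot y$ is decreasing on $[t',t'']$, because $P>0$. In Case II it is concave. Indeed, its second derivative is $(G^{u_1})^4h$, and by (8) this equals $-\beta\ddot\omega(\bar t)<0$ at the limit point in (13). Since $\ddot y(t'')>0$, we get $\ddot y\ge0$ on $[t',t'']$ in both cases. Hence $\dot y(t'')\ge0$, contradicting (20).

Suppose instead that $t'=t_a$. Then $t_a>\bar t-\delta$ and $\nu^-((t_a,\tau])=0$. By (14), $u_1$ jumps at $t_a$. Lemma 4.3 then gives $\dot z(t')=0$, which is again a contradiction. □

We can now prove the main result. Define

$$\rho:=1+\sqrt3-\sqrt{3+2\sqrt3}\approx0.1896,\qquad m:=\frac{(2\sqrt3)^{3/2}}{6(\sqrt3-1)}\approx1.468.$$

**Theorem 5.3.** *Suppose that Assumptions 1–3 hold. Let $\bar t$ be the left endpoint, and $t_*$ an interior point, of a maximal subinterval of $[t_-,t_+]$ on which $\dot\omega>0$. Then there are constants $\gamma_0,C>0$ such that, for $0<\gamma<\gamma_0$ and every optimal control $u$ of Problem $\mathrm P_\gamma$, there are times*

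$$\tau_1<\tau_1'<\tau_2<\tau_2'<\cdots\longrightarrow\tau$$

*with the following properties.*

(a) *The constraint $h$ is active on $[\tau,t_*]$, $u$ is smooth on $[\tau,t_*)$, and $\dot u_1(\tau^+)\ge\gamma^{1/3}/C$. As $\gamma\to0$, we have $\tau\to\bar t$ and $\dot u_1(\tau^+)\to\dot\omega(\bar t)$.*

(b) *The control is constant on each $[\tau_k,\tau_{k+1})$, and $u_1$ jumps upwards at each $\tau_k$. In $[\tau_1,\tau)$, the constraint is active exactly at the times $\tau_k'$.*

(c) *There is an $A\ge\gamma^{1/3}/C$ such that, for every $k\ge1$, each of the quotients*

$$\frac{\tau-\tau_k}{A\rho^k},\qquad\frac{\tau-\tau_k'}{A\rho^{k+1/2}},\qquad\frac{\Delta u_1(\tau_k)}{m\,\dot u_1(\tau^+)\,A\rho^k}$$

*differs from $1$ by at most $\rho^k$.*

*The time-reversed statement holds at the right endpoint of each maximal subinterval on which $\dot\omega<0$.*

*Proof.* Part (a) follows from the construction of $\tau$, (13), and Lemma 5.1.

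For the points in Lemma 5.2, put

$$d_n:=\zeta_{n+1}-\zeta_n,\qquad\theta_n:=\frac{d_{n+1}}{d_n},\qquad\varepsilon_n:=\frac{\tau-\zeta_n}{\ell}\le\varepsilon.$$

The constants in the $O$-terms below do not depend on $n$, $\gamma$, or $\varepsilon$.

Let $\phi$ be the one of $y/P_*$ and $z/D_*$ that vanishes at $\zeta_n$ and $\zeta_{n+2}$. Then $\dot\phi$ also vanishes at these points. By (10), $\ddot\phi$ is continuous at them, because the other function is positive there. Set $e_n:=\ddot\phi(\zeta_n)\ge0$. By (10) and (16),

$$\dddot\phi=-1+O(\varepsilon_n)\quad\text{on }(\zeta_n,\zeta_{n+2})\setminus\{\zeta_{n+1}\}.$$

Write $a=d_n$ and $b=d_{n+1}$. Matching the Taylor expansions of $\phi$ and $\dot\phi$ at $\zeta_{n+1}$ gives

$$\tfrac12e_na^2-\tfrac16a^3=\tfrac12e_{n+2}b^2+\tfrac16b^3+O\big(\varepsilon_n(a+b)^3\big),$$

$$e_na-\tfrac12a^2=-e_{n+2}b-\tfrac12b^2+O\big(\varepsilon_n(a+b)^2\big).$$

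Solving these equations, we obtain

$$6a\,e_n=(a+b)(2a-b)+O\big(\varepsilon_n(a+b)^2\big),\tag{21}$$

$$6b\,e_{n+2}=(a+b)(a-2b)+O\big(\varepsilon_n(a+b)^2\big).\tag{22}$$

Since $e_{n+2}\ge0$, equation (22) implies $\theta_n\le\frac35$ when $\varepsilon$ is small. Summing the gaps then gives $\varepsilon_{n+1}\le\frac35\varepsilon_n$.

Now compare (22) with (21) at the index $n+2$. This yields

$$1=\theta_n+\theta_n^2(2+H_n)+O(\varepsilon_n),\qquad H_n:=\theta_{n+1}(1+\theta_{n+2})(2-\theta_{n+2}).\tag{23}$$

The number $\theta:=\sqrt\rho$ satisfies $\theta+\theta^{-1}=1+\sqrt3$, and hence $\theta^4-2\theta^3-2\theta+1=0$. Equivalently,

$$1=\theta+\theta^2(2+H),\qquad H:=\theta(1+\theta)(2-\theta).$$

Subtracting this from (23) gives

$$(\theta_n-\theta)\big(1+(\theta_n+\theta)(2+H_n)\big)=-\rho\,(H_n-H)+O(\varepsilon_n).$$

The second factor on the left is at least $1$, and

$$|H_n-H|\le\tfrac94|\theta_{n+1}-\theta|+\tfrac12|\theta_{n+2}-\theta|.$$

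Since $\rho<\frac15$, the finite numbers $E_n:=\sup_{j\ge n}|\theta_j-\theta|$ satisfy $E_n\le\frac{11}{20}E_n+O(\varepsilon_n)$. Thus $\theta_n=\theta+O(\varepsilon_n)$.

Because $\sum_{j\ge n}\varepsilon_j\le\frac52\varepsilon_n$, the sequence $d_n\theta^{-n}$ converges to a positive limit with relative error $O(\varepsilon_n)$. Summing the gaps, we find an $A_0>0$ such that

$$\tau-\zeta_n=A_0\theta^n\big(1+O(\varepsilon_n)\big).\tag{24}$$

For small $\varepsilon$, the case $n=0$ gives $\varepsilon\ell/(2K)\le A_0\le2\varepsilon\ell$. Consequently $\varepsilon_n=O(\varepsilon\theta^n)$.

By (21), (22), and (24), the jump of $\ddot\phi$ at $\zeta_{n+1}$ is

$$e_{n+2}-e_n+(a+b)\big(1+O(\varepsilon_n)\big)=\frac{(a+b)^3}{6ab}\big(1+O(\varepsilon_n)\big)=m\,(\tau-\zeta_{n+1})\big(1+O(\varepsilon_n)\big).$$

Here we used $(\theta^{-1}-\theta)^2=2\sqrt3$ and $(\theta^{-1}-1)(1-\theta)=\sqrt3-1$. If $z(\zeta_{n+1})=0$, then $\phi=y/P_*$. The jump of $u_1$ is then obtained by multiplying by

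$$P_*/\beta(x(\zeta_{n+1}))=\dot u_1(\tau^+)\big(1+O(\varepsilon_n)\big).$$

Let $\tau_1,\tau_2,\dots$ be the zeros of $z$ among $\zeta_1,\zeta_2,\dots$, and let $\tau_k'$ be the zero of $y$ following $\tau_k$. The three quotients in (c) equal $1+O(\varepsilon\rho^k)$, with $A=A_0$ or $A=A_0/\theta$. Fixing $\varepsilon$ small enough proves (c). Part (b) follows from (9), Lemmas 4.2, 5.1, and 5.2, and the positivity of the jumps. □

By Assumption 3, $\dot\omega$ is not identically zero. Theorem 5.3 or its mirror image therefore applies to every nondegenerate arc.

**Corollary 5.4.** *Under Assumptions 1–3, for all sufficiently small $\gamma>0$, Problem $\mathrm P_\gamma$ has optimal controls, and none of them is piecewise continuous.*

Maxima of the boundary control behave differently from minima.

**Theorem 5.5.** *Suppose that Assumptions 1–3 hold, and let $\hat t\in(t_-,t_+)$ be a local maximum of $\omega$. Then, on a fixed neighbourhood of $\hat t$ and for small $\gamma$, every optimal trajectory of $\mathrm P_\gamma$ lies on the boundary except during one interval $(\tau,\tau')$. The control is constant on this interval, and*

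$$\tau'-\tau=\big(24\gamma/D^0(\hat t)\big)^{1/3}\big(1+o(1)\big).$$

*Proof.* Apply Lemma 4.3 on $I=[\hat t-2\delta,\hat t+2\delta]$. If $\delta$ and $\gamma$ are small, then $c(x(t))$ is strictly decreasing on $I$, and both $\nu^+$ and $\nu^-$ are nonzero. Time reversal therefore replaces $z$ by $2\gamma-z$.

By Lemma 4.5 and its mirror image, there are maximal intervals $[\hat t-\delta,\tau]$ and $[\tau',\hat t+\delta]$ on which $(y,z)$ equals $(0,0)$ and $(0,2\gamma)$, respectively. Moreover $\tau<\tau'$, and both tend to $\hat t$.

Suppose that $y(s)=0$ for some $s\in(\tau,\tau')$. By symmetry we may assume that $c(x(s))\ge0$, so that $c(x)>0$ before $s$. Put $\widehat W:=W+Ry\dot z$, with $R$ as in (8). On $[\hat t-\delta,s]$, Lemma 4.4 gives $|\dot z|+|\ddot z|\le C\ell$, and (9) gives $\dot z=0$ on the support of $du_1$. By (8) and (11),

$$d\widehat W+R\widehat W\,dt=-\big(D-2R\ddot z-(R_x\dot x+R^2)\dot z\big)y\,dt-\beta cz\,dt-2\gamma\beta\nu^-\le-\Big(\frac yC+\beta cz\Big)dt.$$

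Now $\widehat W=0$ just before $\tau$, and $\widehat W(s)\ge0$ by (12). Multiplying by $\exp\int R\,dt$ and integrating shows that $y=z=0$ on $[\tau,s]$. This contradicts the definition of $\tau$.

Hence $y>0$ and $\dddot z=-D<0$ on $(\tau,\tau')$. Since $\dot z$ vanishes at both ends, it is positive in between. Thus $0<z<2\gamma$ there, and $u$ is constant. Finally,

$$2\gamma=\int_\tau^{\tau'}\dot z\,dt=\tfrac1{12}\big(D^0(\hat t)+o(1)\big)(\tau'-\tau)^3.\qquad\square$$

## 6. A Penalty That Gives Finitely Many Switches

In this section, Assumptions 1–3 are not needed, and there are no terminal constraints. Fix $\alpha\in(0,1)$. For a control $u\in\mathcal U$ with purely atomic derivative, put

$$V_\alpha(u):=\sum_i\sum_t|\Delta u_i(t)|^\alpha.$$

For all other controls, put $V_\alpha(u):=\infty$. Let Problem $\mathrm P_\gamma^\alpha$ be Problem $\mathrm P_\gamma$ with $\bigvee u$ replaced by $V_\alpha(u)$.

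Call a feasible control $u$ *qualified* if there is a $\bar v\in\mathcal U$ such that

$$h_j(x(t))+h_j'(x(t))\,\xi(t)>0,\qquad t\in[0,T],\quad j=1,\dots,q,\tag{25}$$

where $\dot\xi=F_x\xi+F_u(\bar v-u)$ and $\xi(0)=0$. This is a linearized form of Assumption 1 in [7]. In the example of Section 3, every feasible control is qualified, with $\bar v\equiv1$.

The proof below uses the fact that concave penalties favour few large jumps, which is well known in signal restoration [11].

**Theorem 6.1.** *Let $\gamma>0$, and suppose that there are no terminal constraints. If a feasible step control exists, then Problem $\mathrm P_\gamma^\alpha$ has an optimal control. Every qualified optimal control is a step function.*

*Proof.* Along a minimizing sequence, the $k$th largest jump of each component has modulus at most $Ck^{-1/\alpha}$, which is summable. Pass to a subsequence along which the initial values, the jump times, and the jump heights all converge. The controls then converge in $L^1$ to a feasible control with purely atomic derivative. By Fatou's lemma and the subadditivity of $s\mapsto s^\alpha$, this control is optimal.

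Let $u$ be a qualified optimal control. Constants may now depend on $u$ and $\gamma$. By density, we may take $\bar v$ in (25) to be a step function. For small $s>0$, the trajectory of $(1-s)u+s\bar v$ satisfies $h_j\ge s/C$. Trajectories are Lipschitz functions of the control in the $L^1$ norm. Hence there is a constant $K$ such that $(1-s)v+s\bar v$ is feasible whenever $v\in\mathcal U$ and $s=K\|v-u\|_{L^1}$ is small. Its penalty is at most $V_\alpha(v)+s^\alpha V_\alpha(\bar v)$. The optimality of $u$ gives

$$V_\alpha(u)-V_\alpha(v)\le C\|v-u\|_{L^1}^\alpha\tag{26}$$

for all $v\in\mathcal U$ close to $u$ in $L^1$.

Suppose that $u_i$ jumps at two nearby times $t'<t''$. Let $m_1\le m_2$ be the moduli of the two jumps, in either order. Move the smaller jump onto the larger one by adding a constant of modulus $m_1$ on $[t',t'')$. Then truncate the result to $[a_i,b_i]$, which does not increase $V_\alpha$. The resulting control $v$ satisfies $\|v-u\|_{L^1}\le m_1(t''-t')$ and

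$$V_\alpha(u)-V_\alpha(v)\ge m_1^\alpha+m_2^\alpha-(m_1+m_2)^\alpha\ge(2-2^\alpha)m_1^\alpha.$$

By (26), $t''-t'$ has a positive lower bound. Thus $u$ has finitely many jumps. □

When $\mathrm P_\gamma^\alpha$ has a qualified optimal control, control parameterization with variable switching times therefore attains the exact optimal cost once the number of subintervals is large enough.

## 7. Conclusion

Under the uniqueness and nondegeneracy conditions in Assumptions 1–3, every small total variation penalty produces infinitely many jumps at a boundary arc of second order in a control-affine problem. The cascades occur at the local minima of the boundary control and have the limiting ratio $\rho\approx0.1896$. For these problems, the passage in [7] from piecewise continuous controls to controls of bounded variation is necessary to include the optimal controls. No method that represents the control by finitely many smooth arcs can reproduce them exactly. Without terminal constraints, any exponent $\alpha\in(0,1)$ in the penalty restores finiteness for qualified optimal controls.

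The results do not cover mixed state-control constraints, constraints of order three or more, or costs that are strictly convex in the control. It also remains open whether the cascade is generic when $\gamma$ is not small.
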